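# The partial inverse minimum cut problem with $L_1$-norm has a complexity trichotomy on graph classes closed under minors and attaching leaves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a capacitated digraph and some vertices prescribed for either side of a cut, the partial inverse minimum cut problem asks for the smallest change of the capacities after which a minimum cut respects the prescription. Gassner proved strong NP-hardness for the unweighted $L_1$-norm. We determine how far this hardness extends to minor-closed graph classes. The problem is NP-hard on planar acyclic digraphs with unit capacities, and it is solvable in pseudo-polynomial time whenever a fixed planar graph is excluded as a minor. It is NP-hard on the graphs $K_{2,r}$ with leaves attached, and it is solvable in strongly polynomial time whenever a fixed $K_{2,r}$ is excluded. This classifies all minor-closed classes that are closed under attaching leaves. Neither algorithm can be replaced by a fixed-parameter algorithm unless FPT = W[1].

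## 1 Introduction

In a combinatorial optimization problem, costs are given and a cheapest feasible solution is sought. An inverse problem starts from a feasible solution and asks for the smallest change of the costs that makes it optimal. In a partial inverse problem only a part of the solution is known, and its completion has to be chosen together with the new costs.

This additional choice can make an easy problem hard. The inverse minimum cut problem with $L_1$-norm is solvable in polynomial time [1, 16], whereas Gassner [6] showed that its partial version is strongly NP-hard even without weights. She also refuted a proof by Yang [15], who had tried to derive weak NP-hardness of a version with bounds from the partition problem. It is natural to ask on which networks the problem is strongly hard, on which it is hard only because of large numbers, and on which it is easy.

In this paper, these questions are answered for every graph class that is closed under minors and under attaching leaves. There are three cases.

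- If the class omits some complete bipartite graph $K_{2,r}$, the problem is solvable in strongly polynomial time.
- If it contains every $K_{2,r}$ but omits some planar graph, the problem is NP-hard and solvable in pseudo-polynomial time.
- If it contains every planar graph, the problem is strongly NP-hard.

Outerplanar, series-parallel and planar graphs are examples of the three cases. Closure under attaching leaves is used only for the hardness in the second case. Thus, unless P = NP, Gassner's theorem remains true on an arbitrary minor-closed class exactly when the class contains all planar graphs. We also show that, unless FPT = W[1], neither algorithm can be made fixed-parameter with respect to the size of the excluded graph.

The main step in matching the lower bounds is Lemma 4.2. It considers the exponentially many networks that arise from one digraph by deleting the backward arcs of a cut. If a fixed $K_{2,r}$ is excluded, these networks have only polynomially many different maximum flow values, whatever the capacities are.

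## 2 The partial inverse minimum cut problem and minor-closed classes

Let $G=(V,E)$ be a digraph with source $s$, sink $t$ and nonnegative integer capacities $c$. For $X\subseteq V$, let $\delta^+(X)$ and $\delta^-(X)$ be the sets of arcs that leave and enter $X$. We call them the forward and the backward arcs of $X$. For $F\subseteq E$, we write $c(F)=\sum_{e\in F}c(e)$.

An instance of PIMC$_1$ also contains disjoint vertex sets $Y\ni s$ and $\bar Y\ni t$. A set $X$ is *admissible* if $Y\subseteq X\subseteq V\setminus\bar Y$. The task is to minimize $\|c-\tilde c\|_1$ over all capacities $\tilde c\ge 0$ for which some admissible set is the source side of a minimum $(s-t)$-cut.

One may instead prescribe a set $J$ of forward arcs. This amounts to putting their tails into $Y$ and their heads into $\bar Y$. Conversely, the side of a vertex can be fixed by prescribing a unit-capacity arc to or from a new leaf, which adds one to the optimal value. All theorems below therefore hold for both formulations.

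The cost of a fixed cut is known from the work of Zhang and Cai [16] and Ahuja and Orlin [1]. We include the short proof. Let $G_X$ be the digraph $G$ without the arcs of $\delta^-(X)$, and let $\nu(G_X)$ be its maximum $(s-t)$-flow value.

**Lemma 2.1.** *The least value of $\|c-\tilde c\|_1$ for which an admissible set $X$ becomes a minimum cut is*
$$\operatorname{cost}(X)=c(\delta^+(X))-\nu(G_X).$$

*Proof.* Take a maximum flow $f$ in $G_X$ and lower the capacity of each forward arc $e$ to $f(e)$. Then $f$ saturates the forward arcs and avoids the backward arcs. Hence $X$ is a minimum cut, and the modification amounts to $\operatorname{cost}(X)$.

Conversely, let $X$ be a minimum cut for $\tilde c$. A maximum flow for $\tilde c$ has value $\tilde c(\delta^+(X))$ and uses only arcs of $G_X$. Let $F$ be the arc set of a minimum cut of $G_X$ for $c$. Then $\tilde c(\delta^+(X))\le\tilde c(F)$, and so
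$$\operatorname{cost}(X)\le (c-\tilde c)(\delta^+(X))-(c-\tilde c)(F)\le\|c-\tilde c\|_1.\qquad\square$$

Lai and Orlin [11] proved NP-hardness of the partial inverse minimum cut problem for the weighted $L_\infty$-norm, and Orlin [13] did so for the weighted $L_1$-norm. Gassner's proof for PIMC$_1$ starts from the balanced minimum cut problem. It links every vertex of the given graph to two common vertices and does not preserve planarity. More recently, Ley and Merkert [12] developed solution methods for partial inverse problems in which weights may only increase, and Grüne et al. [7] proved $\Sigma_2^p$-hardness for partial inverses of many NP-hard problems. Duan [5] studies planar hardness for the related problem of finding a cut that preserves reachability. We know of no earlier classification of PIMC$_1$ by graph classes.

The words *minor*, *treewidth*, *adjacent*, *connected* and *component* always refer to the underlying simple undirected graph. PIMC$_1$ on a class $\mathcal G$ is the restriction to digraphs whose underlying graph lies in $\mathcal G$. *Attaching a leaf* means adding a new vertex with one neighbour. A minor-closed class is closed under this operation whenever its excluded minors have minimum degree at least two.

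**Theorem 2.2.** *Let $\mathcal G$ be a minor-closed class of graphs.*

*(a) If $\mathcal G$ omits some $K_{2,r}$, then PIMC$_1$ on $\mathcal G$ is solvable in strongly polynomial time.*

*(b) If $\mathcal G$ contains every $K_{2,r}$ and is closed under attaching leaves, then PIMC$_1$ on $\mathcal G$ is NP-hard.*

*(c) If $\mathcal G$ omits some planar graph, then PIMC$_1$ on $\mathcal G$ is solvable in pseudo-polynomial time.*

*(d) If $\mathcal G$ contains every planar graph, then PIMC$_1$ on $\mathcal G$ is strongly NP-hard.*

Parts (d) and (b) follow from Theorems 3.2 and 3.4. Parts (a) and (c) follow from Theorem 4.3.

The assumption on leaves in (b) cannot simply be dropped. Suppose that two vertices $u,v$ meet all arcs, as they do in every minor of $K_{2,r}$. Fix the sides of $u$ and $v$, and consider another vertex $x$ whose side is not prescribed. If $u$ and $v$ lie on the same side, it is best to put $x$ there too. Otherwise the side of $x$ does not affect $\nu(G_X)$, and we choose the side that adds less to the cut. The problem is thus polynomial on these graphs.

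## 3 The partial inverse minimum cut problem on planar and series-parallel graphs

Both constructions in this section adapt Gassner's vertex gadget, in which a vertex can pass on flow only if it joins the source side and pays for an arc to a dead end.

Let $D=(V_D,E_D)$ be an acyclic digraph with positive integer arc weights $w$. Let $s$ be a vertex without entering arcs and $z\ne s$ a vertex without leaving arcs. An *all-or-nothing flow* is an $(s-z)$-flow $f$ with $f(e)\in\{0,w(e)\}$ for every arc $e$. We first show that such flows can be expressed by PIMC$_1$ with almost no change of the graph.

**Lemma 3.1.** *Given $D$ and a positive integer $\Phi$, one can construct in polynomial time an instance of PIMC$_1$ and a number $K$ such that $D$ has an all-or-nothing flow of value $\Phi$ if and only if the optimal value is at most $K$. The instance is acyclic and arises from $D$ by subdividing arcs and attaching leaves. Its capacities are positive and at most $2|V_D|\max\{\Phi,\max_e w(e)\}$.*

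*Proof.* **The construction:** Let $h=|V_D|-1$ and $M=h+1$. Choose a topological numbering $\ell$ with $\ell(s)=0$ and $\ell(z)=h$. For $e=(u,v)\in E_D$, put $\ell_e=\ell(v)-\ell(u)\ge1$. Replace $e$ by two new vertices $a_e,b_e$ and three arcs with
$$c(u,b_e)=c(b_e,v)=Mw(e),\qquad c(b_e,a_e)=(M+\ell_e)w(e).$$
Add the sink $t$ and an arc $(z,t)$ of capacity $M\Phi$. Set
$$Y=V_D,\qquad \bar Y=\{t\}\cup\{a_e\mid e\in E_D\},\qquad K=Mw(E_D)+h\Phi.$$

An admissible set $X$ is determined by $O=\{e\mid b_e\in X\}$, and
$$c(\delta^+(X))=M\Phi+Mw(E_D)+\sum_{e\in O}\ell_e w(e).$$
For $e=(u,v)\notin O$, the arc $(b_e,v)$ is a backward arc. Hence $\nu(G_X)=M\varphi$, where $\varphi$ is the minimum of $\Phi$ and the maximum $(s-z)$-flow value in $(V_D,O)$ with capacities $w$.

Let $f$ be any flow of value $\varphi$ in this network. Flow conservation gives $\sum_{e\in O}\ell_e f(e)=h\varphi$. By Lemma 2.1,
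$$\operatorname{cost}(X)=K+(\Phi-\varphi)+\sum_{e\in O}\ell_e\,(w(e)-f(e)).\tag{1}$$

**The IF-direction:** Suppose that $\operatorname{cost}(X)\le K$. All terms added to $K$ in (1) are nonnegative. Thus $\varphi=\Phi$ and $f(e)=w(e)$ for all $e\in O$, so $f$ is an all-or-nothing flow of value $\Phi$.

**The ONLY IF-direction:** Given such a flow $f$, let $O$ be its support. Then (1) yields $\operatorname{cost}(X)=K$. $\square$

To obtain planar instances, we let arcs of different weights cross in a vertex. Crossings in all-or-nothing flow networks were removed in this way by Bodlaender and Szilágyi [3].

**Theorem 3.2.** *PIMC$_1$ is NP-hard on planar acyclic digraphs in which all capacities equal one.*

*Proof.* **The construction:** Consider the exact cover problem, which is NP-complete [10]. Nonempty sets $S_1,\dots,S_m$ with union $\{1,\dots,n\}$ are given, and we ask whether some of them partition this union.

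The digraph $D$ has vertices $s,z,p_1,\dots,p_m,q_1,\dots,q_n$. It has arcs $(s,p_i)$ of weight $\sum_{j\in S_i}j$ and arcs $(q_j,z)$ of weight $j$. For each $j\in S_i$, we add a path from $p_i$ to $q_j$ whose arcs all have weight $j$. We call these paths *wires*.

Draw the wires from left to right, initially ordered from top to bottom by $i$. As long as some wire lies directly above a wire of smaller weight, exchange the two and place a new common vertex at their crossing. Each pair of wires is exchanged at most once. At the end, the wires of weight $j$ are consecutive and can enter $q_j$ without further crossings. Hence $D$ is planar, acyclic and of polynomial size.

Put $\Phi=1+\dots+n$. We claim that an exact cover exists if and only if $D$ has an all-or-nothing flow of value $\Phi$.

**The IF-direction:** Consider such a flow. Two wires that cross have different weights $j$ and $j'$, so the numbers $0,j,j',j+j'$ are distinct. By flow conservation, each wire has the same flow before and after the crossing. Every wire is therefore either full or empty along its entire length.

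Conservation at $p_i$ shows that the wires leaving $p_i$ are all full or all empty. Since the value is $\Phi$, every arc $(q_j,z)$ is full, and exactly one full wire enters $q_j$. The sets $S_i$ with full wires form an exact cover.

**The ONLY IF-direction:** Given an exact cover, fill the arc $(s,p_i)$ and all wires leaving $p_i$ for each chosen set $S_i$. Also fill all arcs entering $z$. This is the required flow.

**Unit capacities:** Lemma 3.1 now gives a planar acyclic instance $G$ with polynomially bounded capacities. Replace every arc $e=(u,v)$ by $c(e)$ paths of length two from $u$ to $v$, with unit capacities and unprescribed middle vertices. The resulting digraph $G'$ is still planar and acyclic.

Let $X'$ be admissible in $G'$, and let $X$ be its restriction to $G$. Each path replacing a forward arc of $X$ contains a forward arc of $X'$, and each path replacing a backward arc of $X$ contains a backward arc of $X'$. Hence $\operatorname{cost}(X')\ge\operatorname{cost}(X)$. Equality holds if every middle vertex lies on the side of its predecessor. The optimal value is therefore unchanged. $\square$

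**Corollary 3.3.** *PIMC$_1$ with capacities written in unary is W[1]-hard when parameterized by treewidth.*

*Proof.* Packing items of sizes $x_1,\dots,x_m$ into $k$ bins of size $B$ is W[1]-hard in $k$, even with unary numbers [9]. After adding items of size one, we may assume that the total size is $kB$. For all items $i$ and bins $j$, take arcs $(s,p_i)$ and $(p_i,q_j)$ of weight $x_i$, and an arc $(q_j,z)$ of weight $B$. Packings correspond to all-or-nothing flows of value $kB$. The instance from Lemma 3.1 becomes a forest when $s,z,q_1,\dots,q_k$ are deleted, so its treewidth is at most $k+3$. $\square$

For capacities written in binary, much simpler graphs suffice.

**Theorem 3.4.** *PIMC$_1$ is NP-hard on the graphs obtained from $K_{2,k}$, $k\ge1$, by attaching leaves. On graphs without a $K_{2,r}$ minor, it is W[1]-hard when parameterized by $r$, even if the treewidth is at most two.*

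*Proof.* **The construction:** Suppose that we are given an integer $B\ge0$ and $k$ lists of integers
$$0=x_{j,0}<x_{j,1}<\dots<x_{j,n_j}\qquad(j=1,\dots,k).$$
We ask whether one entry can be chosen from each list such that the sum is $B$. Put $d_{j,i}=x_{j,i}-x_{j,i-1}$ and $\Delta=\sum_{j,i}d_{j,i}$, and let $K=2\Delta+B$.

Take vertices $s,z,t$ and, for $1\le i\le n_j$, vertices $a_{j,i}$ and $b_{j,i}$. Write $b_{j,0}=z$. The arcs and their capacities are
$$c(s,b_{j,i})=2d_{j,i},\qquad c(b_{j,i},a_{j,i})=3d_{j,i},\qquad c(b_{j,i},b_{j,i-1})=K+1,\qquad c(z,t)=2B.$$
Let $Y=\{s,z\}$, and let $\bar Y$ consist of $t$ and all $a_{j,i}$.

Consider a choice of indices $i_1,\dots,i_k$ with sum $\sigma=\sum_j x_{j,i_j}$. Let $X$ be the admissible set that contains $b_{j,i}$ exactly when $i\le i_j$. Its capacity is $2B+3\sigma+2(\Delta-\sigma)$. In $G_X$ the vertices $b_{j,i}\notin X$ cannot reach $z$, and so $\nu(G_X)=2\min\{\sigma,B\}$. Therefore
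$$\operatorname{cost}(X)=K+|\sigma-B|.\tag{2}$$
We claim that a choice with sum $B$ exists if and only if the optimal value is at most $K$.

**The IF-direction:** Let $X$ be admissible with $\operatorname{cost}(X)\le K$. The arc $(z,t)$ is a forward arc and $\nu(G_X)\le2B$, so no arc $(b_{j,i},b_{j,i-1})$ is a forward arc. Hence $X$ comes from a choice of indices, and (2) gives $\sigma=B$.

**The ONLY IF-direction:** This is immediate from (2).

**The graph classes:** If all $n_j$ equal one, the list problem is the NP-complete subset sum problem [10]. The constructed graph is then $K_{2,k}$ with leaves attached. This proves the first assertion.

In general, deleting $s$ leaves a tree, so the treewidth is at most two. Suppose that the graph has a $K_{2,r}$ minor with $r\ge3$. The leaves $t$ and $a_{j,i}$ are not needed for this minor, and we delete them. The branch set containing $s$ must be one of the two of degree $r$, since the remaining branch sets lie in a tree. This tree then has a $K_{1,r}$ minor. It consists of at most $k$ paths starting at $z$, so $r\le\max\{k,2\}$. Thus the instance has no $K_{2,k+2}$ minor.

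Finally, the list problem is W[1]-hard in $k$ by the following standard encoding of the multicoloured clique problem [4]. Number the vertices of each colour from $1$ to $n$. Use base $2n+1$, with one digit position for each ordered pair $(i,j)$ of distinct colours. Unspecified digits are zero.

- The list for colour $i$ has an entry for each vertex $u$ of that colour, with digit $u$ in all positions $(i,j)$.
- The list for $\{i,j\}$ has an entry for each edge from a vertex $u$ of colour $i$ to a vertex $v$ of colour $j$, with digits $n-u$ and $n-v$ in positions $(i,j)$ and $(j,i)$.

No carries occur, and the sum has digit $n$ everywhere exactly when the chosen vertices and edges form a clique. Subtracting the minimum of each list, and adjusting the target, gives the form used above. $\square$

## 4 The partial inverse minimum cut problem with an excluded minor

We now show that these hardness results cannot be extended to classes that omit a planar graph or a $K_{2,r}$, respectively. For a vertex set $P$, the components of $P$ are those of the subgraph induced by $P$.

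We use the following observation on graphs without a $K_{2,r}$ minor.

> $(*)$ Let $P$ and $Q$ be disjoint vertex sets with at most $p$ and $q$ components. Any family of pairwise disjoint connected sets outside $P\cup Q$, each adjacent to both $P$ and $Q$, has at most $pq(r-1)$ members.

Indeed, otherwise $r$ of these sets are adjacent to the same component of $P$ and to the same component of $Q$, which gives a $K_{2,r}$ minor.

**Lemma 4.1.** *Let $H$ be an undirected graph without a $K_{2,r}$ minor. Let $(Z,\bar Z)$ be a partition of its vertices, and let $A\subseteq Z$. Suppose that each of $Z$, $\bar Z$ and $A$ has at most $k$ components. Let $N$ be the set of all ends of edges between $Z\setminus A$ and $\bar Z$. Then there is a set $U$, disjoint from $A$ and of size at most $k^3r^2$, such that $H-U$ contains no path from $N$ to $A$.*

*Proof.* Let $C$ be the union of those components of $Z\setminus A$ that are adjacent to $\bar Z$. Each of them is adjacent to $A$ or is a component of $Z$. By $(*)$, applied to $A$ and $\bar Z$, the set $C$ has at most $k^2(r-1)+k\le k^2r$ components.

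By Menger's theorem, it suffices to bound the number of vertex-disjoint paths in $H-A$ that start in $N$ and end at a neighbour of $A$. A path may consist of a single vertex. We distinguish two kinds of paths.

Suppose that a path ends in $Z\setminus A$, and take its longest final segment in $Z\setminus A$. The first vertex of this segment has a neighbour in $\bar Z$, because it either has a predecessor on the path or lies in $N$. The segment is therefore adjacent to both $A$ and $\bar Z$. By $(*)$, there are at most $k^2(r-1)$ such paths.

Suppose that a path ends in $\bar Z$, and take its longest final segment in $\bar Z$. For the same reason, its first vertex has a neighbour in $Z\setminus A$, and this neighbour lies in $C$. The segment is adjacent to both $A$ and $C$. By $(*)$, there are at most $k^3r(r-1)$ such paths.

The total is at most $k^3r^2$. $\square$

The next lemma is the reason why subset sum cannot be encoded when $K_{2,r}$ is excluded. A minimum cut of $H_X$ is crossed both by arcs that it pays for and by deleted arcs. We separate the two kinds by a bounded number of vertices. The value of the cut is then an ordinary minimum cut value in a subgraph described by these vertices.

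**Lemma 4.2.** *Let $H=(V,E)$ be a capacitated digraph with $n$ vertices and without a $K_{2,r}$ minor. Let $S$ and $T$ be disjoint sets of at most $k$ vertices each, and put $u=k^3r^2$. As $X$ ranges over all subsets of $V$, the number*
$$\mu(X)=\min\{c(\delta^+(Z)\setminus\delta^-(X))\mid S\subseteq Z\subseteq V\setminus T\}$$
*takes at most $4^{u+k}(n+1)^{2u}$ different values.*

*Proof.* We may assume that $S$ and $T$ are nonempty, since otherwise $\mu$ vanishes. We may also delete all components of $H$ that avoid $S\cup T$. Fix $X$.

**Choosing a cut.** The number $\mu(X)$ is the least capacity of a set of arcs of $H_X$ that meets all directed paths from $S$ to $T$ in $H_X$. Among the sets of least capacity, let $F$ be minimal under inclusion. In $H_X-F$, let $P$ be the set of vertices reachable from $S$, and let $Q$ be the set of vertices from which $T$ can be reached. These sets are disjoint. By minimality, every arc of $F$ leads from $P$ to $Q$.

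Put $A=P\cap X$ and $B=Q\setminus X$. No arc of $H_X$ enters $X$. Hence a directed path of $H_X$ that ends in $X$ lies entirely in $X$, and one that starts outside $X$ stays outside. It follows that every component of $A$ meets $S\cap X$, and every component of $B$ meets $T\setminus X$. Moreover, since $F$ contains no backward arc of $X$,
$$\text{every arc of }F\text{ has its tail in }A\text{ or its head in }B.\tag{3}$$

Let $\bar Z$ be the union of the components of $H-P$ that meet $T$, and let $Z=V\setminus\bar Z$. Then $A\subseteq P\subseteq Z$ and $B\subseteq Q\subseteq\bar Z$. Every other component of $H-P$ avoids $S\cup T$ and is therefore adjacent to $P$. Hence every component of $Z$ meets $S$. In particular, each of $A,B,Z,\bar Z$ has at most $k$ components.

An arc that leaves $Z$ has its tail in $P$ and its head outside $P$. It belongs to $F$ unless it is missing from $H_X$. Conversely, all arcs of $F$ leave $Z$. Thus
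$$\delta^+(Z)=F\cup R,\qquad\text{where }R=\delta^+(Z)\cap\delta^-(X).\tag{4}$$
Every arc of $R$ has its tail outside $X$ and its head in $X$. It therefore leads from $Z\setminus A$ to $\bar Z\setminus B$.

**Separating $F$ from $R$.** Apply Lemma 4.1 to $(Z,\bar Z)$ and $A$, and again to $(\bar Z,Z)$ and $B$. We obtain sets $U_1$ and $U_2$ of at most $u$ vertices each, disjoint from $A$ and $B$, respectively. Put $U=U_1\cup U_2$.

Let $V_1$ be the union of the components of $H-U_1$ that meet $S\cap X$. Let $V_2$ be the union of the components of $H-U_2$ that meet $T\setminus X$. Then $A\subseteq V_1$ and $B\subseteq V_2$. Since $S\cap X\subseteq A$ and $T\setminus X\subseteq B$, Lemma 4.1 shows that no end of an arc of $R$ lies in $V_1\cup V_2$.

Let $E'$ be the set of arcs of $H$ with at least one end in $V_1\cup V_2$. Using (3), we get
$$F\subseteq E',\qquad R\cap E'=\emptyset.\tag{5}$$
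Consider a vertex incident both with an arc of $E'$ and with an arc outside $E'$. It lies outside $V_1\cup V_2$ and is adjacent to this set. Hence it belongs to $U$.

**Recovering the value.** Define
$$\lambda=\min\{c(\delta^+(Z')\cap E')\mid Z'\text{ agrees with }Z\text{ on }S\cup T\cup U\}.$$
We claim that $\lambda=\mu(X)$. By (4) and (5), the choice $Z'=Z$ gives $\lambda\le c(F)=\mu(X)$.

For the converse, let $Z'$ attain $\lambda$. We may assume that $Z'$ agrees with $Z$ on every vertex incident with an arc outside $E'$, since such a vertex either lies in $U$ or is incident with no arc of $E'$. Then
$$\delta^+(Z')\setminus E'=\delta^+(Z)\setminus E'=R\subseteq\delta^-(X).$$
Consequently $\mu(X)\le c(\delta^+(Z')\cap E')=\lambda$.

The set $E'$ is determined by $U_1$, $U_2$ and $X\cap(S\cup T)$. Together with $Z\cap U$, these sets determine $\lambda$. There are at most $(n+1)^{2u}\,4^k\,4^u$ possibilities for them. $\square$

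It remains to combine partial solutions along a tree decomposition. As in the work of Hagerup et al. [8], a subnetwork is represented by its minimum cut values between all bipartitions of its boundary.

**Theorem 4.3.** *PIMC$_1$ is solvable in pseudo-polynomial time on graphs that exclude a fixed planar graph as a minor. It is solvable in strongly polynomial time on graphs that exclude a fixed $K_{2,r}$ as a minor.*

*Proof.* Graphs that exclude a fixed planar minor have bounded treewidth [14]. Since $K_{2,r}$ is planar, this applies in both cases. In polynomial time, compute a rooted nice tree decomposition of bounded width in which every arc is introduced at exactly one node (see [4, Chapter 7]). Add $s$ and $t$ to all bags. The root and the leaves then have bag $\{s,t\}$, and every bag has at most $k$ vertices for a constant $k$.

For a node $x$, let $W_x$ be its bag, and let $H_x=(V_x,E_x)$ consist of $s$, $t$ and the vertices and arcs introduced at or below $x$. A *partial solution* is a set $X\subseteq V_x$ that contains $Y\cap V_x$ and avoids $\bar Y$. Its *value* is $c(\delta^+(X)\cap E_x)$. Its *profile* is the pair $(X\cap W_x,g)$, where for $S\subseteq W_x$
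$$g(S)=\min\{c((\delta^+(Z)\setminus\delta^-(X))\cap E_x)\mid Z\subseteq V_x,\ Z\cap W_x=S\}.$$

For every profile that occurs, we store a partial solution of least value. The tables are computed from the leaves upwards.

- At a leaf, $X=\{s\}$, and both $g$ and the value are zero.
- When a vertex $v$ is introduced, we try each side permitted for $v$. The new function is $S\mapsto g(S\setminus\{v\})$.
- When an arc $(v,v')$ is introduced, its capacity is added to the value if it leaves $X$. Unless it enters $X$, its capacity is also added to $g(S)$ for all $S$ with $v\in S$ and $v'\notin S$.
- When a vertex $v$ is forgotten, the new function is $S\mapsto\min\{g(S),g(S\cup\{v\})\}$.
- At a join node, we combine all pairs of entries that agree on the bag. The two arc sets are disjoint and the two vertex sets meet only in the bag, so both the functions and the values are added.

In each case, the new profile and the additive change of the value depend only on the old profiles and the choice made at the node. It is therefore sufficient to keep one cheapest partial solution per profile. At the root, $g(\{s\})=\nu(G_X)$. By Lemma 2.1, an entry that minimizes its value minus $g(\{s\})$ gives an optimal set $X$, and one maximum flow computation gives the new capacities.

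Suppose that, for every $x$ and $S$, the number $g(S)$ takes at most $p$ values. Then every table has at most $2^k p^{2^k}$ entries. We can always take $p=c(E)+1$, which proves the first assertion.

If $G$ has no $K_{2,r}$ minor, then neither has $H_x$. Lemma 4.2 with $T=W_x\setminus S$ shows that $p$ is bounded by a polynomial in $|V|$ that does not depend on the capacities. The tables are computed by additions and comparisons, and every stored number is the capacity of a set of arcs. This proves the second assertion. $\square$

By Corollary 3.3 and Theorem 3.4, no algorithm achieves either bound with an exponent independent of the excluded graph, unless FPT = W[1].
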